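# Exact Uniform Error of KNN Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the $\ell_\infty$ error of the $k$ nearest neighbor density estimator for every bounded density on $\mathbb R^d$, up to factors that depend only on $d$. The lower bound holds for all $k$ at once, so it covers every data-driven choice of $k$. No density is estimated faster than $(\ln N/N)^{2/(d+4)}$, and this rate is attained if and only if $|\Delta f|\le Cf^{2/d}$. On the real line, this condition excludes every distribution with a finite mean. Under the decaying Hessian assumption of Zhao and Lai, the exact rate for $d=1,2$ is $N^{-1/3}(\ln N)^{(d+2)/6}$, and the Gaussian is a worst case. Thus the gap between their upper bound and the minimax rate cannot be closed, and the estimator is minimax optimal exactly when $d\ge3$. The main step is a converse inequality for the bias.

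**Index Terms:** Density estimation, KNN, lower bounds, saturation, strong converse inequality

## I. Introduction

The $k$ nearest neighbor (kNN) density estimator [1] divides the fraction of samples in a ball by the volume of the ball, with the radius chosen so that the ball holds $k$ samples. The amount of smoothing therefore depends on the unknown probability density function (pdf) $f$. This makes the bias nonlinear in $f$. It also makes the uniform error hard to analyze, because the balls are not small where $f$ is close to zero.

Uniform consistency was proved in [2], and a uniform rate for one dimensional pdfs bounded away from zero in [3]. Finite sample upper bounds appear in [4]. At a fixed point where $f$ is positive and smooth, the leading bias is proportional to $(k/N)^{2/d}\Delta f/f^{2/d}$ [5], but this expansion is not uniform in the tails.

Zhao and Lai [6] handled the tails by assuming that the gradient and Hessian decay with the pdf. Their Theorem 5 bounds the $\ell_\infty$ error by a multiple of
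$$
\Big(\frac kN\Big)^{2/d}+\sqrt{\frac{\ln N}{k}}\quad(d\ge3),\qquad \frac kN\ln^dN+\sqrt{\frac{\ln N}{k}}\quad(d=1,2),\tag{1}
$$
and their minimax lower bound is $N^{-2/(d+4)}$. For $d=1$ this leaves the gap between $N^{-1/3}$ and $N^{-2/5}$, and for $d\ge2$ it leaves a logarithmic gap. A minimax bound cannot tell whether a gap comes from the estimator or from its analysis. It also cannot tell whether the decay assumption is needed.

In this paper, we answer both questions by finding the order of the error for each individual pdf. We assume only that $f$ is bounded, without which the error is infinite. We show that the bias is equivalent to a functional that measures how well $f$ is approximated by functions $g$ whose Laplacian decays like $g^{2/d}$. A decay condition is therefore necessary, and $2/d$ is the correct exponent. We are not aware of an earlier lower bound that matches the uniform error of this estimator for general pdfs.

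Several related results concern linear methods. Lower bounds valid for every pdf are known for kernel estimators under $\ell_1$ [7], and the sets on which kernel estimators attain a given $\ell_\infty$ rate are studied in [8]. In approximation theory, an equivalence of our kind is called a strong converse inequality [9]. It is known for averages over balls of one fixed radius [10]. Here the radius depends on $f$ and can change by a constant factor within one ball. We deal with this through the one-radius mean value property [11], [12], using the Brownian embedding familiar from that subject. The scheme of deriving an estimate from a Liouville theorem by rescaling follows [13].

Section II gives the definitions. Section III states the bounds for arbitrary pdfs, and Section IV applies them to pdfs with a decaying Hessian. Section V lists examples and Section VI concludes. All proofs are in the appendices.

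## II. KNN Density Estimator

Let $X_1,\dots,X_N$ be i.i.d. with pdf $f$ on $\mathbb R^d$, and let $M=\|f\|_\infty<\infty$. Here $\|\cdot\|_\infty$ is the essential supremum over $\mathbb R^d$. We write $B(x,r)$ for the closed Euclidean ball, $v_d$ for the volume of the unit ball, and $P(B)=\int_Bf$. The average of a function $g$ over $B(x,r)$ is $A_rg(x)$.

For $2\le k\le N$, let $\rho_k(x)$ be the distance from $x$ to its $k$-th nearest sample. The estimator and its smallest possible error are
$$
\hat f_k(x)=\frac{k-1}{Nv_d\rho_k^d(x)},\qquad \mathcal E_N(f)=\min_{2\le k\le N}\|\hat f_k-f\|_\infty .
$$
The minimum is taken with knowledge of both the samples and $f$. A lower bound on $\mathcal E_N(f)$ thus applies to any rule for selecting $k$.

For $0<p<1$, let $r_p(x)$ be the smallest radius with $P(B(x,r_p(x)))=p$. The population version of the estimator is
$$
f_p(x)=\frac{p}{v_dr_p^d(x)}=A_{r_p(x)}f(x),
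$$
and we call $\|f_p-f\|_\infty$ the bias. For $p>0$ we also use
$$
\omega(f,p)=\sup\big\{|A_rf(x)-f(x)|:\ x\text{ is a Lebesgue point of }f,\ r>0,\ P(B(x,r))\le p\big\}.
$$

For a bounded function $g\ge0$, not necessarily integrable, let $\Lambda(g)$ be the smallest $\Lambda$ such that the distributional Laplacian of $g$ is a function with
$$
|\Delta g|\le\Lambda g^{2/d}\quad\text{almost everywhere}.
$$
If there is no such $\Lambda$, set $\Lambda(g)=\infty$. When $\Lambda(g)<\infty$, the function $g$ has a $C^1$ version, which we always use. Define
$$
K(f,p)=\inf_g\big\{\|f-g\|_\infty+p^{2/d}\Lambda(g)\big\}.\tag{2}
$$
Taking $g=0$ gives $K(f,p)\le M$. For $\lambda\ge1$, the definition gives
$$
K(f,p)\le K(f,\lambda p)\le\lambda^{2/d}K(f,p).\tag{3}
$$

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both directions hold. Constants depend only on $d$ unless stated otherwise. Finally, $L_N=(\ln N)/N$.

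## III. Distributions with Arbitrary Bounded Density

### A. Bias bound

**Theorem 1.** *For every bounded pdf $f$ and every $0<p<1$,*
$$
\|f_p-f\|_\infty\asymp\omega(f,p)\asymp K(f,p).\tag{4}
$$
*The bound $\omega(f,p)\lesssim K(f,p)$ holds for all $p>0$. Moreover, let $p>0$, let $r$ be any 1-Lipschitz function on $\mathbb R^d$ with $\inf r>0$, and put $F=p/(v_dr^d)$. Then*
$$
K(f,p)\lesssim\|F-f\|_\infty+\sup_x|A_{r(x)}f(x)-F(x)|.\tag{5}
$$

*Proof.* See Appendix A.

The lower bound in (4) is the difficult direction. The function $f_p$ uses only one ball at each point, so the oscillations of $f$ might conceivably cancel on those particular balls. Theorem 1 shows that this cannot happen at all points together, even for a single value of $p$. The general form (5) allows us to take $r=\rho_k$ and work with the random estimator directly.

Since $A_rf(x)\to0$ as $r\to\infty$, we have $\omega(f,1)\ge M$. Theorem 1 and (3) then give
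$$
K(f,p)\gtrsim Mp^{2/d},\qquad 0<p\le1.\tag{6}
$$

### B. $\ell_\infty$ bound

**Theorem 2.** *There is a constant $C_1$ with the following property. For every bounded pdf $f$ and all $N\ge N_0(f)$, with probability at least $1-N^{-2}$,*
$$
\|\hat f_k-f\|_\infty\asymp K\Big(f,\frac kN\Big)+M\sqrt{\frac{\ln N}{k}}\qquad\text{for all }C_1\ln N\le k\le N,\tag{7}
$$
*and $\|\hat f_k-f\|_\infty\gtrsim M$ for all $2\le k<C_1\ln N$. On the same event,*
$$
\mathcal E_N(f)\asymp\inf_{0<p\le1}\Big\{K(f,p)+M\sqrt{L_N/p}\Big\}.\tag{8}
$$
*The upper bound in (7) does not require $N\ge N_0(f)$.*

*Proof.* See Appendix B.

Only the threshold $N_0$ depends on $f$, and the constants do not. By the Borel–Cantelli lemma, (8) holds almost surely for all large $N$.

In [6], a truncated kNN estimator is shown to improve on the kernel method under $\ell_1$ for heavy tailed distributions. Under $\ell_\infty$, the kNN estimator has no such advantage for any pdf. Let $n(x,h)$ be the number of samples in $B(x,h)$, and let $\tilde f_h(x)=n(x,h)/(Nv_dh^d)$ be the kernel estimator with the uniform kernel.

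**Proposition 1.** *On the event of Theorem 2, $\inf_{h>0}\|\tilde f_h-f\|_\infty\lesssim\mathcal E_N(f)$.*

*Proof.* See Appendix B.

## IV. Distributions with Decaying Hessian

### A. Necessary and sufficient condition

We first identify the best possible rate and the pdfs for which it is attained.

**Theorem 3.** *Every bounded pdf satisfies $\Lambda(f)\gtrsim M$. Almost surely,*
$$
M^{\frac4{d+4}}\Lambda(f)^{\frac d{d+4}}\lesssim\liminf_{N\to\infty}\frac{\mathcal E_N(f)}{L_N^{2/(d+4)}}\le\limsup_{N\to\infty}\frac{\mathcal E_N(f)}{L_N^{2/(d+4)}}\lesssim M^{\frac4{d+4}}\Lambda(f)^{\frac d{d+4}},
$$
*including the case $\Lambda(f)=\infty$. In particular, the rate $L_N^{2/(d+4)}$ is attained if and only if $\Lambda(f)<\infty$.*

*Proof.* See Appendix C.

The meaning of this condition changes with the dimension. For $d\ge3$ it allows compact support, as $f\propto(1-\|x\|^2)_+^{2d/(d-2)}$ shows. In lower dimensions it prevents the tails from being light.

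**Proposition 2.** *Let $X$ have a bounded pdf $f$. The following hold with constants depending on $f$.*

*(a) If $d=1$ and $\Lambda(f)<\infty$, then $f(x)\gtrsim1/(1+x^2)$, so $\mathbb E|X|=\infty$.*

*(b) If $d=2$ and $\Lambda(f)<\infty$, then $\mathbb Ee^{\lambda\|X\|}=\infty$ for all $\lambda>\sqrt{\Lambda(f)}$.*

*(c) If $d=1$ and $\mathrm P(|X|>t)=O(t^{-\nu})$ for some $\nu>1$, then almost surely $\mathcal E_N(f)\gtrsim L_N^{(\nu+1)/(3\nu+2)}$ for all large $N$.*

*Proof.* See Appendix C.

By (c), the error is at least $N^{-1/3-o(1)}$ for every pdf on the line with all moments finite. So the exponent $1/3$ obtained from (1) cannot be improved for even one light tailed distribution.

Heavy tails help for a simple reason. Just beyond the region that holds all but $k/N$ of the mass, the estimate is about $k/N$ divided by the length of the kNN interval. For a Gaussian this length is $N^{o(1)}$. For a Cauchy distribution it is of order $N/k$, and the error there is only of order $(k/N)^2$.

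### B. Exact rates

Fix $C_c\ge3$. Let $\Sigma$ be the set of $C^2$ pdfs with
$$
0<f\le1,\qquad\|\nabla^2f\|_{op}\le C_cf\ln(e/f).
$$
These are assumptions (a) and (c) used in [6, Theorem 5]. We do not need the gradient and covering assumptions made there. Put
$$
\delta_N=\begin{cases}N^{-1/3}(\ln N)^{(d+2)/6},&d=1,2,\\ L_N^{2/(d+4)},&d\ge3.\end{cases}
$$

**Theorem 4.** *The following hold for large $N$, with constants depending on $d$ and $C_c$.*

*(a) For $k=\lceil\delta_N^{-2}\ln N\rceil$ and every $f\in\Sigma$, we have $\|\hat f_k-f\|_\infty\lesssim\delta_N$ with probability at least $1-N^{-2}$.*

*(b) The standard Gaussian pdf $\phi$ belongs to $\Sigma$, and $\mathcal E_N(\phi)\gtrsim\delta_N$ with probability at least $1-N^{-2}$.*

*(c) The minimax $\ell_\infty$ rate over $\Sigma$, in probability, is $L_N^{2/(d+4)}$.*

*Hence the kNN estimator is minimax rate optimal over $\Sigma$ if and only if $d\ge3$.*

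*Proof.* See Appendix D.

For $d=1,2$, optimizing (1) gives $N^{-1/3}(\ln N)^{(d+1)/3}$. Part (a) lowers the power of the logarithm, and part (b) shows that no further improvement is possible. Part (c) follows from standard arguments and is included for comparison.

The next result gives the cost of a slower decay of the Laplacian.

**Theorem 5.** *Let $0\le\theta\le2/d$. If a bounded pdf satisfies $|\Delta f|\le Cf^\theta$, then almost surely, for all large $N$,*
$$
\mathcal E_N(f)\lesssim L_N^{2/(d+6-d\theta)},
$$
*with a constant depending on $f$. For each $\theta$, there is such a pdf for which the reverse inequality also holds.*

*Proof.* See Appendix D.

The case $\theta=0$ is a bounded Laplacian without decay. The kNN rate is then $L_N^{2/(d+6)}$, which is the kernel rate in dimension $d+2$.

## V. Examples

Table I lists exact orders of the error, all proved in Appendix D. Each pdf in the table has a bounded Laplacian, so the kernel estimator achieves $L_N^{2/(d+4)}$ for all of them.

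**Table I. Error of the kNN estimator with the best $k$**

| Distribution | Dimension | Order of $\mathcal E_N(f)$ |
|---|---|---|
| Gaussian | $1$ | $N^{-1/3}(\ln N)^{1/2}$ |
| Gaussian | $2$ | $N^{-1/3}(\ln N)^{2/3}$ |
| Gaussian | $d\ge3$ | $L_N^{2/(d+4)}$ |
| $f\propto\exp(-\sqrt{1+\lVert x\rVert^2})$ | $1,2$ | $L_N^{1/3}$ |
| Student $t_\nu$, $\nu>1$ | $1$ | $L_N^{(\nu+1)/(3\nu+2)}$ |
| Cauchy | $1$ | $L_N^{2/5}$ |
| $f\propto(1-\lVert x\rVert^2)_+^2$ | any $d$ | $L_N^{2/(d+6)}$ |

## VI. Conclusion

The uniform error of the kNN density estimator is determined, for every bounded pdf, by $\|f\|_\infty$ and the functional (2). The optimal rate requires the Laplacian to decay like $f^{2/d}$. The assumption of [6] implies this for $d\ge3$. For $d=1,2$ it does not, and no choice of $k$ removes the resulting loss.

Our lower bounds concern a value of $k$ that is shared by all locations. They do not restrict methods in which $k$ varies with the location, such as the adaptive estimator in the journal version of [6]. Also, the constant in (5) comes from a compactness argument and is not explicit.

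## Appendix A. Proof of Theorem 1

Let $S_sg(x)$ be the average of $g$ over the sphere of radius $s$ about $x$. If $g\in C^1$ has a locally bounded Laplacian, the divergence theorem, applied after mollification, gives
$$
\partial_sS_sg=\frac sdA_s(\Delta g).\tag{9}
$$
Integrating and then averaging over the radius, we get
$$
A_sg-g=\int_0^s\frac td\Big(1-\frac{t^d}{s^d}\Big)A_t(\Delta g)\,dt=G_s*\Delta g.\tag{10}
$$
Here $G_s(y)=s^{2-d}G_1(y/s)$ is nonnegative, is supported in $B(0,s)$, and has integral $s^2/(2d+4)$. Equivalently, $\Delta G_s$ is the uniform distribution on $B(0,s)$ minus the point mass at $0$. Thus $A_sg-g=G_s*\Delta g$ also holds for distributions $g$.

### A. Upper bound

**Lemma 1.** *Let $\Lambda=\Lambda(g)<\infty$, $a=A_rg(x)>0$ and $\delta=\Lambda r^2a^{2/d}$. If $\delta\le a$, then $|a-g(x)|\lesssim\delta$. Also, if $d=1$, every $g\not\equiv0$ with $\Lambda(g)<\infty$ is positive, and $g^{-1/2}$ is $\sqrt{\Lambda(g)/6}$-Lipschitz.*

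*Proof.* **Case 1: $d\ge2$.** All averages are centered at $x$. For $s\le r$ we have $A_sg\le(r/s)^da$. By (9) and Jensen's inequality,
$$
|\partial_sS_sg|\le\frac sd\Lambda(A_sg)^{2/d}\le\frac{\delta}{ds}\le\frac as .
$$
Hence $|S_sg-S_rg|\le a\ln(r/s)$. Averaging over radii gives $|A_sg-S_rg|\le a(1+\ln(r/s))$. Taking $s=r$ shows that $S_rg\le2a$, so $A_sg\le a(3+\ln(r/s))$. Now (10) and Jensen's inequality give
$$
|a-g(x)|\le\frac{\Lambda a^{2/d}}d\int_0^rs\Big(3+\ln\frac rs\Big)ds\le\delta .
$$

**Case 2: $d=1$.** Suppose $g'(y)<0$, and let $[y,z)$ be the maximal interval starting at $y$ on which $g'<0$. Since $g\ge0$, there are $z_j\uparrow z$ with $g'(z_j)\to0$, even if $z=\infty$. Then
$$
g'(y)^2-g'(z_j)^2\le2\Lambda\int_y^{z_j}|g'|g^2\le\tfrac23\Lambda g(y)^3 .
$$
The case $g'(y)>0$ is symmetric, so $g'^2\le\frac23\Lambda g^3$ everywhere. Thus $(g+t)^{-1/2}$ is $\sqrt{\Lambda/6}$-Lipschitz for each $t>0$. Letting $t\downarrow0$ proves the last assertion of the lemma.

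The function $g$ takes the value $a$ in $B(x,r)$, and $\delta\le a$ means $r\sqrt\Lambda\le a^{-1/2}$. So $g^{-1/2}\ge(1-2/\sqrt6)a^{-1/2}$ on this interval, which gives $g\le30a$ there. By (10), $|a-g(x)|\le150\delta$. ∎

Take any $g$ with $\Lambda=\Lambda(g)<\infty$, and put $\epsilon=\|f-g\|_\infty$. Fix any $t>2\epsilon+2\Lambda(2p/v_d)^{2/d}$. Let $x$ be a Lebesgue point of $f$, so that $|f(x)-g(x)|\le\epsilon$, and let $P(B(x,r))\le p$.

Suppose first that $A_rf(x)\ge t$. Then $a=A_rg(x)$ satisfies $t/2\le a\le2A_rf(x)$. Hence $v_dr^da\le2p$ and $\delta\le t/2\le a$. Lemma 1 gives $|A_rf(x)-f(x)|\lesssim t$.

Suppose next that $A_rf(x)<t$. If $A_sf(x)=t$ for some $s<r$, the first case gives $f(x)\lesssim t$. Otherwise, by continuity, $A_sf(x)<t$ for all $s\le r$, and so $f(x)\le t$. Again $|A_rf(x)-f(x)|\lesssim t$.

Taking the infimum over $t$ and $g$ proves $\omega(f,p)\lesssim K(f,p)$. For $p<1$, the definitions also give $\|f_p-f\|_\infty\le\omega(f,p)$.

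### B. Smoothing

For a 1-Lipschitz function $r$ with $\inf r>0$, write $u=r^{-d}$ and
$$
\epsilon(r)=\sup_x|A_{r(x)}u(x)-u(x)|,\qquad\Theta(r)=\sup_x\ \sup_{0<s\le r(x)/2}|A_su(x)-u(x)| .
$$
Both quantities are finite because $u$ is bounded.

**Lemma 2.** *With $\Theta=\Theta(r)$, there is a smooth function $g$ such that*
$$
g\asymp u,\qquad|g-u|\lesssim\Theta,\qquad|\Delta g|\lesssim\Theta r^{-2}.
$$

*Proof.* Take a maximal family of disjoint balls $B(x_j,t_j)$ with $t_j=r(x_j)/100$. By maximality and the Lipschitz property, the balls $B(x_j,3t_j)$ cover $\mathbb R^d$. On $B(x_j,10t_j)$ we have $90t_j\le r\le110t_j$. It follows that the balls $B(x_j,4t_j)$ have bounded overlap, and that $t_i\le2t_j$ whenever two of them meet. Choose a smooth partition of unity $\chi_j\ge0$ supported in these balls, with $\|\nabla\chi_j\|\lesssim t_j^{-1}$ and $|\Delta\chi_j|\lesssim t_j^{-2}$.

Let $\zeta(y)=\zeta_0(\|y\|)$ be smooth and supported in $B(0,1)$. Then $\zeta=-\int_0^1\zeta_0'(s)\mathbf 1_{B(0,s)}\,ds$. Therefore, for $t\le r(x)/2$,
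$$
\Big|\big(t^{-d}\zeta(\cdot/t)*u\big)(x)-u(x)\int\zeta\Big|\le C_\zeta\Theta.\tag{11}
$$

Fix a smooth radial pdf $\psi$ supported in $B(0,1/2)$. Put $\psi_j=t_j^{-d}\psi(\cdot/t_j)$ and $g_j=\psi_j*\psi_j*u$. Apply (11) to $\psi$, $\psi*\psi$ and $\Delta(\psi*\psi)$. On $B(x_j,10t_j)$ this gives
$$
|\psi_j*u-u|\lesssim\Theta,\qquad|g_j-u|\lesssim\Theta,\qquad|\Delta g_j|\lesssim\Theta t_j^{-2}.
$$
For $x\in B(x_i,4t_i)\cap B(x_j,4t_j)$, write
$$
g_j-g_i=(\psi_j+\psi_i)*(\psi_j*u-\psi_i*u).
$$
The second factor is $O(\Theta)$ on $B(x,\max(t_i,t_j))$. Differentiating the first factor gives $\|\nabla(g_j-g_i)(x)\|\lesssim\Theta/t_j$.

Set $g=\sum_j\chi_jg_j$. Since $g_j\asymp u$ on $B(x_j,4t_j)$, we have $g\asymp u$. Clearly $|g-u|\lesssim\Theta$. On $B(x_i,4t_i)$, apply the product rule to $g=g_i+\sum_j\chi_j(g_j-g_i)$ to bound $\Delta g$. ∎

### C. A Liouville theorem

**Lemma 3.** *Let $r:\mathbb R^d\to[0,\infty)$ be 1-Lipschitz, and put $\Omega=\{r>0\}$ and $u=r^{-d}$.*

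*(a) There is $\kappa=\kappa(d)$ such that, if $x\in\Omega$ and $\int_{B(x,r(x))}u\le v_d$, then $B(x,r(x))\subset\Omega$ and $\kappa^{-1}\le u/u(x)\le\kappa$ on this ball.*

*(b) If $r(0)=1$ and $A_{r(x)}u(x)=u(x)$ for every $x\in\Omega$, then $r\equiv1$.*

*Proof.* (a) Put $R=r(x)$ and let $y\in B(x,R)$. The ball contains the cone with vertex $y$, radius $R$ and half-angle $\pi/3$, directed toward $x$. Since $r(z)\le r(y)+\|z-y\|$,
$$
v_d\gtrsim\int_0^R\frac{s^{d-1}}{(r(y)+s)^d}\,ds .
$$
This integral is infinite if $r(y)=0$. It is at least $2^{-d}\ln(R/r(y))$ if $0<r(y)<R$. Hence $r(y)\gtrsim R$. Also $r(y)\le2R$.

(b) The hypothesis says that $\int_{B(x,r(x))}u=v_d$, so (a) applies at every $x\in\Omega$.

**Step 1: embedding.** Let $W$ be a Brownian motion started at $x\in\Omega$. Let $T_1,T_2,\dots$ be i.i.d., independent of $W$, with $\mathrm P(T_j\le t)=t^d$ on $[0,1]$. Set $\tau_0=0$, $Y_j=W(\tau_j)$ and
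$$
\tau_{j+1}=\inf\{t>\tau_j:\ \|W(t)-Y_j\|=T_{j+1}r(Y_j)\}.
$$
Given the past up to step $j$, the point $Y_{j+1}$ is uniform on $B(Y_j,r(Y_j))$. Thus $u(Y_j)$ is a martingale.

If $\tau_\infty=\lim_j\tau_j$ is finite, continuity of $W$ gives $T_{j+1}r(Y_j)\to0$. Since $T_j>1/2$ infinitely often, this forces $W(\tau_\infty)\notin\Omega$.

**Step 2: comparison with spherical averages.** Let $D\subset\Omega$ be a closed ball with $x$ in its interior, and let $\sigma$ be the hitting time of $\partial D$. By Step 1, the stopping time $J=\min\{j:\tau_j\ge\sigma\}$ is almost surely finite. By (a), $u(Y_{j\wedge J})\le\kappa\max_Du$, so $u(x)=\mathbb Eu(Y_J)$. Both $Y_J$ and $W(\sigma)$ lie in $B(Y_{J-1},r(Y_{J-1}))$. Using (a) again,
$$
\kappa^{-2}u(x)\le\mathbb Eu(W(\sigma))\le\kappa^2u(x).\tag{12}
$$

**Step 3: $u$ is bounded above and below.** Suppose $\Omega\neq\mathbb R^d$, and let $z\notin\Omega$ be a point nearest to the origin. By (12), $S_su(0)\le\kappa^2$ for all $s<\|z\|$. Hence $u$ is integrable on $B(0,\|z\|)$. But $u(y)\ge\|y-z\|^{-d}$, which is not integrable on a cone with vertex $z$. Therefore $\Omega=\mathbb R^d$, and $\tau_\infty=\infty$.

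For any $x$, take $D=B(0,s)$ with $s>2\|x\|$. The Poisson kernel of $D$ at $x$ is comparable to the one at $0$. So (12) gives $u(x)\asymp S_su(0)\asymp1$. Consequently $r\asymp1$, and $u$ is bounded and Lipschitz.

**Step 4: $u$ is constant.** The bounded martingale $u(Y_j)$ converges to a limit $Z$ with $\mathbb EZ=u(x)$. Its conditional variances have a summable expectation. Hence the average of $(u-u(Y_j))^2$ over $B(Y_j,r(Y_j))$ tends to zero almost surely. Since $u$ is Lipschitz and $r\asymp1$, the supremum of $|u-u(Y_j)|$ over this ball also tends to zero.

It follows that $u(W(t))\to Z$, and so
$$
u(x)=\lim_{t\to\infty}\mathbb Eu(W(t)).
$$
The total variation distance between $\mathcal N(x,tI)$ and $\mathcal N(0,tI)$ tends to zero. Therefore $u(x)=u(0)=1$. ∎

### D. Lower bound

**Lemma 4.** *For every 1-Lipschitz $r$ with $\inf r>0$, we have $\Theta(r)\lesssim\epsilon(r)$.*

*Proof.* Suppose not. Then there are functions $r_n$ such that $\Theta_n=\Theta(r_n)$ and $\epsilon_n=\epsilon(r_n)$ satisfy $\Theta_n>n\epsilon_n$. Replacing $r$ by $r(x_0+\lambda\,\cdot)/\lambda$ multiplies both $\Theta$ and $\epsilon$ by $\lambda^d$. So, with $u_n=r_n^{-d}$, we may assume that
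$$
r_n(0)=1,\qquad|A_{s_n}u_n(0)-u_n(0)|\ge\Theta_n/2\quad\text{for some }s_n\in(0,\tfrac12].\tag{13}
$$
Since $u_n\le2^d$ on $B(0,1/2)$, the sequence $\Theta_n$ is bounded. Hence $\epsilon_n\to0$.

**Step 1: $r_n\to1$.** Along a subsequence, $r_n$ converges locally uniformly to a 1-Lipschitz function $r\ge0$ with $r(0)=1$. If $r(x)>0$, then
$$
\Big|\int_{B(x,r_n(x))}u_n-v_d\Big|\le v_dr_n^d(x)\epsilon_n\to0 .
$$
Fatou's lemma gives $\int_{B(x,r(x))}r^{-d}\le v_d$. By Lemma 3(a), $r$ is bounded away from zero on a neighborhood of this ball. Thus $u_n\to r^{-d}$ uniformly there, and the integral equals $v_d$. Lemma 3(b) now gives $r\equiv1$.

**Step 2: a linear equation in the limit.** Let $g_n$ be given by Lemma 2, and put
$$
a_n=\Delta g_n/\Theta_n,\qquad b_n=(u_n-g_n)/\Theta_n .
$$
Then $|a_n|\lesssim r_n^{-2}$ and $|b_n|\lesssim1$. Along a further subsequence, $a_n$ and $b_n$ converge weak-$*$ on every ball to functions $a,b\in L^\infty(\mathbb R^d)$. By (10), for all $s>0$,
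$$
(A_su_n-u_n)/\Theta_n=G_s*a_n+A_sb_n-b_n.\tag{14}
$$

Let $y_n\to y$, and evaluate (14) at $y_n$ with $s=r_n(y_n)$. The left side is at most $1/n$ in absolute value. The two integral kernels on the right have uniformly bounded supports, and they converge in $L^1$ because $r_n(y_n)\to1$. Hence
$$
b_n(y_n)\to G_1*a(y)+A_1b(y).
$$
The limit is a continuous function of $y$, and $b_n$ converges to it locally uniformly. It is therefore a version of $b$, which we now use. We obtain
$$
0=G_1*a+A_1b-b=G_1*(a+\Delta b).
$$

**Step 3: contradiction.** The Fourier transform $\widehat G_1$ is smooth and is positive at $0$. For $\xi\ne0$,
$$
\widehat G_1(\xi)=\frac1{v_d\|\xi\|^2}\int_{B(0,1)}\big(1-\cos(\xi\cdot y)\big)\,dy>0 .
$$
Thus the tempered distribution $a+\Delta b$ is zero. Consequently, for every $s>0$, the continuous function $G_s*a+A_sb-b$ vanishes identically.

We may assume that $s_n\to s$. Evaluate the right side of (14) at the origin with radius $s_n$. If $s>0$, it tends to $(G_s*a+A_sb-b)(0)=0$. If $s=0$, it also tends to zero, because $\int G_{s_n}\to0$ and $b_n$ converges locally uniformly to a continuous function. Both cases contradict (13). ∎

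We now prove (5). Denote its right side by $\gamma$. We have $F=pu/v_d$ and
$$
|A_{r(x)}F(x)-F(x)|\le\|F-f\|_\infty+|A_{r(x)}f(x)-F(x)|\le\gamma .
$$
Lemma 4 gives $p\Theta(r)\lesssim\gamma$. Take $g$ from Lemma 2 and put $\tilde g=pg/v_d$. Then $\tilde g\asymp F$, and
$$
\|\tilde g-f\|_\infty\lesssim\gamma,\qquad|\Delta\tilde g|\lesssim\gamma r^{-2}\asymp\gamma p^{-2/d}\tilde g^{2/d}.
$$
Using $\tilde g$ in (2) proves (5).

Finally, $r_p$ is 1-Lipschitz, since $B(x,r)\subset B(y,r+\|x-y\|)$. It also satisfies $r_p^d\ge p/(Mv_d)$. With $r=r_p$, the last term of (5) is zero, so $K(f,p)\lesssim\|f_p-f\|_\infty$. This proves (4). ∎

## Appendix B. Proof of Theorem 2 and Proposition 1

Write $p=k/N$ and $\eta=\sqrt{(\ln N)/k}$. Let $P_N$ be the empirical measure.

### A. Reduction to the bias

As in [4], we use the relative Vapnik–Chervonenkis inequalities [14, Theorem 5.1]. For a class of sets with shatter coefficient $\mathcal S$, put $\beta=2\sqrt{(\ln\mathcal S(2N)+\ln(4/\delta))/N}$. Each of the bounds
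$$
P-P_N\le\beta\sqrt P,\qquad P_N-P\le\beta\sqrt{P_N}
$$
holds on the whole class with probability at least $1-\delta$. For balls, $\mathcal S(2N)\le(2N+1)^{d+1}$. So there is $C_0\ge1$ such that, with probability at least $1-N^{-3}$,
$$
\big|\sqrt{P_N(B)}-\sqrt{P(B)}\big|\le C_0\sqrt{L_N}\quad\text{for all balls }B.\tag{15}
$$

Assume (15), put $C_1=16C_0^2$, and let $k\ge C_1\ln N$. Write $q=P(B(x,\rho_k(x)))$. This ball has at least $k$ samples, and every smaller concentric ball has fewer than $k$. Therefore $|\sqrt{q/p}-1|\le C_0\eta\le1/4$. In particular, $q\le2p$. Since $\hat f_k(x)=\frac{k-1}{Nq}A_{\rho_k(x)}f(x)$,
$$
\sup_x|\hat f_k(x)-A_{\rho_k(x)}f(x)|\lesssim M\eta.\tag{16}
$$
Theorem 1 and (3) give
$$
\|\hat f_k-f\|_\infty\lesssim\omega(f,2p)+M\eta\lesssim K(f,p)+M\eta,
$$
which is the upper bound in (7).

The function $\rho_k$ is 1-Lipschitz. It is bounded away from zero, because $k\ge2$ and the samples are almost surely distinct. Apply (5) with $r=\rho_k$ and mass $(k-1)/N$. By (3) and (16),
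$$
K(f,p)\lesssim\|\hat f_k-f\|_\infty+M\eta.\tag{17}
$$

### B. Lower bound on the random error

**Lemma 5.** *For $N\ge N_0(f)$, with probability at least $1-N^{-3}$,*
$$
\|\hat f_k-f\|_\infty>\frac M{100}\min\{1,\eta\}\quad\text{for all }2\le k\le N^{9/10}.
$$

*Proof.* Fix $k$ and put $\gamma=\min\{1,\eta\}/100$. Let $H$ be the set of Lebesgue points at which $f\ge M/2$. Its volume $V(H)$ is positive. Define $R$ by $v_dR^d=4k/(NM)$. Choosing points greedily, we find
$$
n\ge\frac{V(H)}{v_d(2R)^d}\gtrsim MV(H)N^{1/10}
$$
points of $H$ whose balls of radius $R$ are disjoint.

For one such point $x$, define $r_-<r_+\le R$ by
$$
v_dr_\pm^d=\frac{k-1}{N(f(x)\mp\gamma M)}.
$$
Let $E_x$ be the event that the open ball of radius $r_-$ about $x$ has fewer than $k$ samples, while $B(x,r_+)$ has at least $k$. Since $\hat f_k$ is continuous and $x$ is a Lebesgue point, $\|\hat f_k-f\|_\infty\le\gamma M$ implies $E_x$. The means $\lambda_\pm=NP(B(x,r_\pm))$ satisfy
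$$
\lambda_+-\lambda_-\le\frac{2\gamma M^2k}{f(x)^2-\gamma^2M^2}\le10\gamma k .
$$

Replace the samples by a Poisson process with intensity $Nf$. The $n$ events $E_x$ are then independent. From $j!\le ej^{j+1/2}e^{-j}$ and $\ln t\le t-1$, we have for $j\ge1$
$$
\mathrm P(\mathrm{Poi}(\lambda)=j)\ge\frac1{e\sqrt j}\exp\Big(-\frac{(j-\lambda)^2}\lambda\Big).\tag{18}
$$

If $\lambda_+<k$, then $\mathrm P(E_x^c)\ge\mathrm P(\mathrm{Poi}(k)\le k-1)\gtrsim1$. The last step sums (18) over $k-\lfloor\sqrt k\rfloor\le j\le k-1$.

If $\lambda_+\ge k$, put $\lambda=k(1-10\gamma)$, so that $\lambda_-\ge\lambda\ge k/2$. For $k\le j\le k+\sqrt k$,
$$
(j-\lambda)^2/\lambda\le4+400\gamma^2k\le4+\tfrac1{20}\ln N .
$$
Summing (18) over these $j$ gives $\mathrm P(E_x^c)\ge\mathrm P(\mathrm{Poi}(\lambda)\ge k)\gtrsim N^{-1/20}$.

By (18), the process has exactly $N$ points with probability at least $1/(e\sqrt N)$. Conditioning on this event returns us to the original model, so
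$$
\mathrm P\big(\|\hat f_k-f\|_\infty\le\gamma M\big)\le e\sqrt N\exp\big(-cMV(H)N^{1/20}\big).
$$
A union bound over $k$ finishes the proof. ∎

### C. Combining the bounds

Assume (15) and the event of Lemma 5. For $k<C_1\ln N$, Lemma 5 gives $\|\hat f_k-f\|_\infty\gtrsim M$. For $C_1\ln N\le k\le N^{9/10}$, it gives $M\eta\lesssim\|\hat f_k-f\|_\infty$, and (17) then yields the lower bound in (7).

For $k>N^{9/10}$, (6) gives $K(f,p)\gtrsim MN^{-1/5}$, while $\eta\le N^{-9/20}\sqrt{\ln N}$. For large $N$, the last term of (17) is absorbed by the left side. This proves (7) in the remaining range.

The infimum in (8) is at most $2M$, so the lower bound in (8) follows. For the upper bound, fix $p\in(0,1]$. If $Np\ge C_1\ln N$, use $k=\lceil Np\rceil$ in (7). Otherwise the expression in braces is $\gtrsim M$, and $k=N$ has error $\lesssim M$. This proves Theorem 2.

For Proposition 1, let $k$ attain $\mathcal E_N(f)$. If $k\ge C_1\ln N$, choose $h$ with $Mv_dh^d=k/N=p$. Every ball of radius $h$ has mass at most $p$, so $\|A_hf-f\|_\infty\le\omega(f,p)\lesssim K(f,p)$. By (15),
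$$
\|\tilde f_h-A_hf\|_\infty\lesssim\frac Mp\big(\sqrt{pL_N}+L_N\big)\lesssim M\eta .
$$
The lower bound in (7) now gives the claim. If $k<C_1\ln N$, choose $Mv_dh^d=1$. Then $0\le\tilde f_h\le M$, so $\|\tilde f_h-f\|_\infty\le M\lesssim\mathcal E_N(f)$. ∎

## Appendix C. Proof of Theorem 3 and Proposition 2

### A. Proof of Theorem 3

Taking $g=f$ gives $K(f,p)\le p^{2/d}\Lambda(f)$. With (6), this proves $\Lambda(f)\gtrsim M$. We claim that
$$
\lim_{p\downarrow0}p^{-2/d}K(f,p)=\Lambda(f).\tag{19}
$$
By (3), the limit exists. Call it $\Lambda_0$, so that $\Lambda_0\le\Lambda(f)$. If $\Lambda_0<\infty$, near-minimizers in (2) give functions $g_p$ with $\|g_p-f\|_\infty\to0$ and $\limsup_{p\downarrow0}\Lambda(g_p)\le\Lambda_0$. For every test function $\varphi$,
$$
\Big|\int f\Delta\varphi\Big|=\lim_{p\downarrow0}\Big|\int g_p\Delta\varphi\Big|\le\Lambda_0\int f^{2/d}|\varphi| .
$$
By duality, $\Delta f$ is a bounded function with $|\Delta f|\le\Lambda_0f^{2/d}$. This proves (19).

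Fix $0<\Lambda'<\Lambda(f)$. By (19), $K(f,p)\ge\Lambda'p^{2/d}$ for all $p$ up to some $p_0>0$. For these $p$, the weighted AM–GM inequality gives
$$
K(f,p)+M\sqrt{L_N/p}\ge(\Lambda')^{\frac d{d+4}}M^{\frac4{d+4}}L_N^{\frac2{d+4}} .
$$
For $p>p_0$, the left side is at least the positive constant $K(f,p_0)$. The lower bound follows from (8) on letting $\Lambda'\uparrow\Lambda(f)$. If $\Lambda(f)<\infty$, the upper bound follows from (8) with $p=(M^2L_N/\Lambda(f)^2)^{d/(d+4)}$. ∎

The same balancing argument gives the following rule, with constants depending on $f$. For $\alpha>0$, almost surely,
$$
K(f,p)\gtrsim p^\alpha\text{ for small }p\quad\Longrightarrow\quad\mathcal E_N(f)\gtrsim L_N^{\alpha/(2\alpha+1)}\text{ for large }N.\tag{20}
$$
It also holds with both inequalities reversed, by taking $p=L_N^{1/(2\alpha+1)}$.

### B. Proof of Proposition 2

(a) By Lemma 1, $f^{-1/2}$ is Lipschitz, and so it grows at most linearly.

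(b) Suppose $\mathbb Ee^{\lambda\|X\|}<\infty$ with $\lambda>0$. Let $\chi\ge0$ be a test function equal to one near the origin, and put $\varphi_R(x)=e^{\lambda x_1}\chi(x/R)$. Then $\int f\Delta\varphi_R\le\Lambda(f)\int f\varphi_R$. Dominated convergence as $R\to\infty$ gives $\lambda^2\le\Lambda(f)$.

(c) For small $p$, choose $R\asymp p^{-1/\nu}$ with $\mathrm P(|X|>R)\le p/6$. Let $U=\{R<|x|<2R\}$, which has length $2R$. For $x\in U$, the interval $B(x,3R)$ contains $[-R,R]$ and so has mass at least $p$. Thus $f_p\ge p/(6R)$ on $U$, and
$$
2R\|f_p-f\|_\infty\ge\int_U(f_p-f)\ge\frac p3-\frac p6 .
$$
By Theorem 1, $K(f,p)\gtrsim p^{1+1/\nu}$. Apply (20). ∎

## Appendix D. Proof of Theorems 4 and 5

The upper bounds use $g=f+t$ in (2), where $t\ge0$ is a constant. The lower bounds use the following consequence of Theorem 1, valid for continuous $f$ and all $x$ and $r$:
$$
K\big(f,P(B(x,r))\big)\gtrsim|A_rf(x)-f(x)|.\tag{21}
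$$
In each application, the mass of the ball tends to zero continuously with a parameter. Every small $p$ is therefore covered.

### A. Proof of Theorem 4

(a) We have $|\Delta f|\le dC_cf\ln(e/f)$. For $d\ge3$, this gives $\Lambda(f)\lesssim1$, so $K(f,p)\lesssim p^{2/d}$.

Let $d\le2$ and $0<t\le1$. On $(0,1]$, the function $y\ln(e/y)$ increases and $y^{1-2/d}\ln(e/y)$ decreases. Treating $f\le t$ and $f>t$ separately, we get
$$
\Lambda(f+t)\le dC_c\,t^{1-2/d}\ln(e/t).
$$
Take $t=p\ln^{d/2}(e/p)$, which lies in $[p,1]$. Then $p^{2/d}\Lambda(f+t)\le dC_ct$, and so
$$
K(f,p)\lesssim p\ln^{d/2}(e/p).
$$
In both cases, (a) follows from the upper bound in (7) and $M\le1$.

(b) Since $\|\nabla^2\phi\|_{op}\le(1+\|x\|^2)\phi\le2\phi\ln(e/\phi)$, we have $\phi\in\Sigma$. For $d\ge3$, the lower bound follows from (6) and (8).

For $d\le2$, take $x=(R,0,\dots,0)$ and $r=1/R$. Then
$$
\frac{\phi(x+y/R)}{\phi(x)}=\exp\Big(-y_1-\frac{\|y\|^2}{2R^2}\Big).
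$$
As $R\to\infty$, the ratio $A_r\phi(x)/\phi(x)$ tends to the average of $e^{-y_1}$ over the unit ball, which exceeds one. The mass of $B(x,r)$ is $p\asymp R^{-d}\phi(x)$, so $\ln(1/p)\asymp R^2$. By (21),
$$
K(\phi,p)\gtrsim\phi(x)\asymp p\ln^{d/2}(1/p).
$$
For $p\le N^{-1/10}$, the expression in (8) is therefore at least a constant times
$$
p(\ln N)^{d/2}+\sqrt{L_N/p}\ge\big((\ln N)^{d/2}L_N\big)^{1/3}=\delta_N .
$$
For $p>N^{-1/10}$, (6) gives $K(\phi,p)\gtrsim N^{-1/5}\gtrsim\delta_N$.

(c) Put $h=L_N^{1/(d+4)}$. For any bounded pdf with a bounded Laplacian, (10) and (15) give
$$
\|\tilde f_h-f\|_\infty\lesssim h^2+\sqrt{L_N/h^d}\lesssim h^2 .
$$
The constant is uniform over $\Sigma$.

For the lower bound we use the usual construction [15]. Let $w$ be smooth and supported in $B(0,1)$, with $\int w=0$ and $w(0)=1$. Choose $n\asymp h^{-d}$ disjoint balls $B(x_j,h)\subset B(0,1)$, and put
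$$
f_j=\phi+ch^2w\big((\cdot-x_j)/h\big).
$$
For a small constant $c$, all $f_j$ lie in $\Sigma$, because $C_c\ge3$ and $\phi$ is bounded below on the unit ball. Their pairwise distances are at least $ch^2$. The KL divergences satisfy $ND(f_j\|\phi)\lesssim c^2Nh^{d+4}=c^2\ln N$, while $\ln n\asymp\ln N$. For small $c$, Fano's inequality shows that any estimator has error at least $ch^2/2$ with probability at least $1/2$ under some $f_j$. ∎

### B. Proof of Theorem 5

Put $\alpha=2/(d+2-d\theta)$, so that $\alpha/(2\alpha+1)=2/(d+6-d\theta)$. We have $\Lambda(f+t)\le Ct^{\theta-2/d}$. The choice $t=p^\alpha$ gives $K(f,p)\lesssim p^\alpha$, and the reverse form of (20) proves the upper bound. It remains to find pdfs with $K(f,p)\gtrsim p^\alpha$.

**Case 1: $\theta<1$.** Let $f\propto(1-\|x\|^2)_+^q$ with $q=2/(1-\theta)\ge2$. Its gradient is Lipschitz, and $|\Delta f|\lesssim f^{1-2/q}=f^\theta$. At a point $x$ of the unit sphere, $f(x)=0$. For small $r$, we have $A_rf(x)\asymp r^q$ and $P(B(x,r))\asymp r^{d+q}$. By (21), $K(f,p)\gtrsim p^{q/(d+q)}=p^\alpha$.

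**Case 2: $\theta=1$, so $d\le2$.** Let $f\propto\exp(-\sqrt{1+\|x\|^2})$, which satisfies $|\Delta f|\lesssim f$. Take $x=(R,0,\dots,0)$ and $r=1$. As $R\to\infty$, the ratio $A_1f(x)/f(x)$ tends to the average of $e^{-y_1}$ over the unit ball, which exceeds one. The mass is of order $f(x)$. By (21), $K(f,p)\gtrsim p=p^\alpha$.

**Case 3: $1<\theta\le2$, so $d=1$.** Let $f$ be the Student $t_\nu$ pdf with $\nu=(3-\theta)/(\theta-1)\ge1$. Then $|f''(x)|\lesssim(1+|x|)^{-\nu-3}\asymp f^\theta(x)$. Take $x=R$ and $r=R/2$. As $R\to\infty$,
$$
\frac{A_rf(x)}{f(x)}\to\int_{1/2}^{3/2}y^{-\nu-1}\,dy>1 .
$$
The mass is $p\asymp R^{-\nu}$. By (21), $K(f,p)\gtrsim R^{-\nu-1}\asymp p^{1+1/\nu}=p^\alpha$.

In each case, (20) completes the proof. ∎
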